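# The Best Convergence Exponent of Trigonometric Quasi Least Squares Regression under Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurate the trigonometric quasi least squares estimator can be made by the choice of the experimental design. The response function is periodic, depends on $d\ge 2$ variables and has mixed smoothness $\mu>1/2$. The errors are uncorrelated with variance $\sigma^2\le 1$. Up to logarithmic factors, the smallest worst case integrated mean squared error over all designs with $n$ points is

$$(\sigma^2/n)^{2\mu/(2\mu+1)}+n^{-2\mu(2\mu+1)/(4\mu+1)} .$$

The lower bound also covers arbitrary weights and convolution kernels. The upper bound holds with equal weights, and for $\sigma=0$ it is smaller by a power of $n$ than the error of any estimator on any rank–1 lattice. It rests on an existence theorem for designs which integrate prescribed frequencies exactly, while their information matrices satisfy the bounds known for independent random points. For open type sequences with equal weights the second exponent cannot exceed $2\mu/(\mu+1)$. If $\mu>1$, sequences generated by algebraic numbers attain this exponent.

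## 1 Introduction

Our purpose is to find out how much accuracy must be lost when the inverse information matrix in a least squares fit is replaced by the identity. Rafajłowicz and Schwabe [11] call the result the *quasi least squares estimator*. They combine it with equidistributed sequences generated by algebraic numbers. For the trigonometric system and periodic functions with continuous mixed derivatives of order $\mu\ge2$ in each of $d$ variables, they give the rate $n^{-2\mu/(2\mu+d)}$ for the integrated mean squared error. The error variance is fixed there, and the contribution of the design is treated as a term of lower order. For precise observations this contribution dominates, and we ask how small any design can make it.

For exact observations the estimator is a form of hyperinterpolation [14]. Under mixed smoothness it has been studied mainly on rank–1 lattices, where a squared error of order $n^{-\mu+\varepsilon}$ can be reached [7]. No estimator on such a lattice improves on the order $n^{-\mu}$ (see [3]). Exactly orthogonal designs of any other kind also need a number of points which is nearly quadratic in the number of parameters [6]. In contrast, weighted least squares on suitable points gives $n^{-2\mu}$ up to logarithms [5].

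Cai, Goda and Kazashi [4] drew the lattice at random. For each fixed function they bounded the *expected* squared error by $n^{-2\mu(2\mu+1)/(4\mu+1)+\varepsilon}$. They proved a lower bound of order $n^{-\mu-1}$ for their algorithm and left the gap open. Every realization of their design is still subject to the worst case bound $n^{-\mu}$. We know of no earlier deterministic design on which the quasi least squares estimator has a worst case exponent larger than $\mu$.

We prove, for $d\ge2$, $\mu>1/2$ and exact observations, that

$$\frac{2\mu(2\mu+1)}{4\mu+1}=\mu+\frac{\mu}{4\mu+1}$$

is the best exponent of this estimator over all designs. It is attained, up to logarithms and uniformly over the function class, by deterministic designs which do not depend on $\mu$. The lower bound also closes the gap in [4].

The main step is the existence of these designs. They must be exact for almost $n$ frequencies, and their information matrices must be nearly the identity for models with far more than $\sqrt n$ terms. Lattices have the first property and random points have the second. Properties of these two kinds can be combined by adjusting weights (see [8], [9]), but the quasi least squares estimator has no weights to adjust. We move the points instead.

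## 2 Statement of the problem

Let $X=[0,1]^d$, with opposite faces identified. Throughout, $d\ge2$ and $\mu>1/2$. We observe

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the errors are centred and uncorrelated, with common variance $\sigma^2\in[0,1]$. The variance may depend on $n$.

For $k\in\mathbb Z^d$ put $v_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$ and $r(k)=\prod_{\nu=1}^d\max(1,|k^{(\nu)}|)$. The response function belongs to the class $H^\mu$ of real functions

$$f=\sum_k a_kv_k\qquad\text{with}\qquad\sum_k r(k)^{2\mu}|a_k|^2\le1. \tag{2}$$

These series converge absolutely. Every function with continuous periodic mixed derivatives of order $\mu$, as in [11], is a multiple of a member of $H^\mu$.

The natural sets of frequencies are the hyperbolic crosses $\Gamma_K=\{k:r(k)\le K\}$, $K\ge1$. We use the standard estimates

$$K\le|\Gamma_K|\le CK\log^{d-1}(2K),\qquad r(l-k)\le2^dr(l)r(k).$$

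Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $\mu$. We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the spectral norm of a matrix, and $\preceq$ for the positive semidefinite order.

For a finite set $J=-J\subset\mathbb Z^d$ the quasi least squares estimator is

$$\hat f_J=\sum_{k\in J}\hat a_kv_k,\qquad\hat a_k=\frac1n\sum_{i=1}^ny_i\overline{v_k(x_i)}. \tag{3}$$

The design enters through the sums $s(h)=n^{-1}\sum_iv_h(x_i)$. They form the normalized information matrices $G_A=(s(l-k))_{k,l\in A}$ of finite sets $A\subset\mathbb Z^d$. By orthonormality,

$$IMSE(\hat f_J,f)=E\int_X(\hat f_J-f)^2dx=\frac{\sigma^2|J|}{n}+\sum_{k\notin J}|a_k|^2+|\Delta|^2, \tag{4}$$

where $\Delta$ is the vector with components $\Delta_k=\sum_{l\ne k}s(l-k)a_l$, $k\in J$.

We measure the quality of an estimator by $R(\hat f)=\sup_{f\in H^\mu}IMSE(\hat f,f)$ and compare it with

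$$\rho(n,\sigma)=(\sigma^2/n)^{2\mu/(2\mu+1)}+n^{-2\mu(2\mu+1)/(4\mu+1)}. \tag{5}$$

Section 3 shows that no design gives a smaller order than (5). Section 4 contains the existence theorem, for general sets of frequencies. In Section 5 we apply it to hyperbolic crosses and then treat open type sequences. Section 6 compares the results.

## 3 The quasi least squares estimators and a lower bound for their error

The lower bound holds for all estimators of the form

$$\tilde f(x)=\sum_{i=1}^nw_iy_i\,\psi(x-x_i),\qquad\psi=\sum_k\lambda_kv_k. \tag{6}$$

Here the $w_i$ are real weights of any sign and $\psi$ is a real, square integrable, periodic kernel. Neither depends on the observations. The estimator (3) corresponds to $w_i=1/n$ and to the indicator $(\lambda_k)$ of $J$. In this section we write $s(h)=\sum_iw_iv_h(x_i)$.

We start with a version of the familiar rank argument of Welch [16].

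**Lemma 1** *Let $\sum_{i=1}^nw_i=1$ and let $A\subset\mathbb Z^d$ be finite with $|A|\ge2n$. Then*

$$\sum_{h\in(A-A)\setminus\{0\}}|s(h)|^2\ge\frac12 .$$

**Proof.** The Hermitian matrix $G=(s(l-k))_{k,l\in A}$ has rank at most $n$. Hence $G-I$ has the eigenvalue $-1$ at least $|A|/2$ times, and the squared moduli of its entries add up to at least $|A|/2$. Its diagonal vanishes, and each difference $h=l-k$ occurs at most $|A|$ times. •

**Theorem 1** *For every design with $n$ points, every $\sigma\in[0,1]$ and every estimator (6) we have $R(\tilde f)\ge c\,\rho(n,\sigma)$.*

**Proof.** Let $b^2=\sup_{f\in H^\mu}\int_X(E\tilde f-f)^2dx$. Since $\rho(n,\sigma)\le2$, we may assume $b\le1/2$. The bias is linear in $f$. Adding its squared norms for the real and the imaginary part of $v_l$, we obtain

$$|\lambda_ls(0)-1|^2+\sum_{k\ne l}|\lambda_k|^2|s(l-k)|^2\le b^2r(l)^{2\mu},\qquad l\in\mathbb Z^d. \tag{7}$$

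In particular $b>0$, because $(\lambda_k)$ is square summable.

Put $K=(2b)^{-1/\mu}\ge1$. By (7), $|\lambda_ks(0)|\ge1/2$ for $k\in\Gamma_K$. Moving a constant factor from the weights to the kernel, we may therefore assume $s(0)=1$. Then $|\lambda_k|\ge1/2$ on $\Gamma_K$, and (7) gives

$$\sum_{k\in\Gamma_K\setminus\{l\}}|s(l-k)|^2\le K^{-2\mu}r(l)^{2\mu},\qquad l\in\mathbb Z^d. \tag{8}$$

Let $L=\lceil2n/K\rceil$ and

$$A=\{0,\dots,L-1\}\times\{0,\dots,\lfloor K\rfloor\}\times\{0\}^{d-2},$$

so that $|A|\ge2n$. Every $h\in A-A$ equals $l-k$ with $l=(h^{(1)},0,\dots,0)$ and $k=(0,-h^{(2)},0,\dots,0)\in\Gamma_K$. Fewer than $2L$ vectors $l$ occur, and each has $r(l)\le L$. Lemma 1 and (8) thus yield

$$K^{2\mu}\le4L^{2\mu+1}.$$

Either $L=1$ or $L\le4n/K$. In both cases

$$K\le Cn^{(2\mu+1)/(4\mu+1)}. \tag{9}$$

The integrated variance equals $\sigma^2\sum_iw_i^2\sum_k|\lambda_k|^2$, which is at least $\sigma^2K/(4n)$. Consequently

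$$R(\tilde f)\ge\tfrac14\left(K^{-2\mu}+\sigma^2K/n\right).$$

For every $K$ the bracket is at least the first term of (5). By (9) it is also at least a constant times the second term. •

**Remark 1** *Let $\sigma=0$ and fix $\psi$, but let the points and weights be random, with at most $n$ points and $\sum_iw_i=1$. Define $b^2$ as the supremum over $H^\mu$ of the expected squared error. Then (7), (8) and Lemma 1 hold with $E|s(h)|^2$ in place of $|s(h)|^2$, and so does the lower bound. This covers the algorithm of [4] on the class (2). The exponent in the upper bound proved there is therefore exact.*

## 4 Exact designs with nearly orthogonal information matrices – general results

In this section the frequencies are arbitrary and all constants are absolute.

**Theorem 2** *Let $F=-F\subset\mathbb Z^d$ be finite and nonempty, and let $\mathcal A$ be a family of nonempty subsets of $F$ with $F\in\mathcal A$. Let $M\ge2$ be an upper bound for $n$, for $|\mathcal A|$ and for the Euclidean diameter of $F$. If*

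$$n\ge10^4\,|F|\log M, \tag{10}$$

*then there is a design $x_1,\dots,x_n$ with the following two properties:*

**(EX)** $\ s(h)=0$ *for all* $h\in F\setminus\{0\}$;

**(IN)** $\ \|G_A-I\|\le4\,(|A|\log M/n)^{1/2}$ *for all* $A\in\mathcal A$.

The idea is to let every point perform a Brownian motion, which damps the sums $s(h)$. The motions are correlated in such a way that they add no noise to the sums with $h\in F$. Correlated steps chosen by a semidefinite condition are known from discrepancy theory [2], and exponential traces from matrix concentration [15]. In the proof we need no stochastic process, only the second order condition at a minimum.

The correlations come from the next lemma. Its construction is that of Saunderson, Chandrasekaran, Parrilo and Willsky ([12], Theorem 4.2). We include the proof because we also need the upper bound on $\Sigma$.

**Lemma 2** *Let $Q$ be a real $n\times n$ orthogonal projection with $Q_{ii}\le1/6$ for all $i$. Then there is a real symmetric matrix $\Sigma$ with unit diagonal such that $\Sigma Q=0$ and $0\preceq\Sigma\preceq2I$.*

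**Proof.** Put $P=I-Q$ and $B=(P_{ij}^2)$. Since $\sum_jP_{ij}^2=P_{ii}$, the moduli of the entries in row $i$ of $B-I$ add up to $(1-P_{ii})(1+2P_{ii})\le1/2$. By the Neumann series, the equation $Bz=(1,\dots,1)^T$ has a solution with $|z_j-1|\le1$ for all $j$. Take $\Sigma=P\,\mathrm{diag}(z)P$. •

**Proof of Theorem 2.** We regard a design $\xi=(x_1,\dots,x_n)$ as a point of the torus $X^n$. Note that (10) implies $M\ge n>1000$. Put

$$\gamma_A=(n\log M/|A|)^{1/2},\qquad\text{so that}\qquad\gamma_A\ge100\log M.$$

Let $\Omega$ be the compact set of designs satisfying (IN), that is, $\gamma_A\|G_A-I\|\le4\log M$ for all $A\in\mathcal A$. We shall prove that

$$U(\xi)=\sum_{h\in F\setminus\{0\}}|s(h)|^2$$

vanishes somewhere on $\Omega$.

**Step 1. The set $\Omega$ is not empty.** We use the matrix Chernoff inequality ([15], Theorem 1.1) in the following form. Let $G$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $\eta$, with $EG=I$. Then

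$$P(\|G-I\|>\delta)\le2N\exp(-\delta^2/(3\eta)),\qquad0\le\delta\le1.$$

For independent uniform points this applies to $G_A$ with $\eta=|A|/n$. Thus (IN) fails with probability at most $2M^2M^{-16/3}<1$.

**Step 2. A potential.** For $A\in\mathcal A$ and $t\ge0$, let $Z_{A,t}$ be the Hermitian matrix with zero diagonal and entries

$$(Z_{A,t})_{kl}=e^{-t|k-l|^2}s(l-k),\qquad k,l\in A,\ k\ne l.$$

Let $V_{A,t}$ be the diagonal matrix with entries

$$(V_{A,t})_{ll}=\frac3{2n}\sum_{k\in A}\left(1-e^{-2t|k-l|^2}\right).$$

It does not depend on the design, and $0\preceq\gamma_A^2V_{A,t}\preceq\frac32(\log M)I$. With $t_0=\log M$ define the smooth functions

$$\varphi_t(\xi)=\sum_{A\in\mathcal A}\sum_{\pm}\mathrm{tr}\exp\left(\pm\gamma_AZ_{A,t}+\gamma_A^2V_{A,t}\right),\qquad\Phi(\xi)=\int_0^{t_0}\varphi_t(\xi)\,dt.$$

They have four properties.

**a)** *If $\varphi_0(\xi)\le M^4$, then $\xi\in\Omega$.* Indeed, $Z_{A,0}=G_A-I$ and $V_{A,0}=0$, so $\varphi_0\ge\exp(\gamma_A\|G_A-I\|)$.

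**b)** *For every design, $\varphi_{t_0}\le M^4$.* We have $\gamma_A\|Z_{A,t_0}\|\le\gamma_A|A|/M\le n/M\le1$. Hence $\varphi_{t_0}\le2M^2\cdot e\,M^{3/2}\le M^4$.

**c)** *On $\Omega$ we have $\Phi\le M^8\log M$.* Let $g$ be a centred normal vector with covariance $2tI$, and let $D=\mathrm{diag}(e^{\mathrm i k\cdot g})$. Then $Z_{A,t}=E(D^*Z_{A,0}D)$, so $\|Z_{A,t}\|\le\|Z_{A,0}\|$. On $\Omega$ this gives $\varphi_t\le2M^2\cdot M^4M^{3/2}\le M^8$.

**d)** *If $\Phi(\xi)\le M^9$, then $\|G_F-I\|\le1/2$.* Suppose $\|Z_{F,0}\|>1/2$. For $t\le1/(4M^3)$ we have $\|Z_{F,t}-Z_{F,0}\|\le|F|M^2t\le1/4$. Since $V_{F,t}\succeq0$, it follows that $\varphi_t\ge\exp(\gamma_F/4)\ge M^{25}$ for these $t$. Hence $\Phi\ge M^{22}/4>M^9$.

**Step 3. A penalized minimum.** Let $\xi_0$ minimize $U$ on $\Omega$, and suppose that $U(\xi_0)>0$. Put $\alpha=M^4/U(\xi_0)$, and let $\xi$ minimize $\Phi+\alpha U$ on the whole of $X^n$. Comparison with $\xi_0$ and property c) give $\Phi(\xi)\le M^9$. By d), at $\xi$ we have

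$$\tfrac12I\preceq G_A\preceq\tfrac32I,\qquad A\in\mathcal A, \tag{11}$$

because every $G_A$ is a principal submatrix of $G_F$. From now on all functions and derivatives are evaluated at $\xi$.

Let $W$ be the $n\times|F|$ matrix $(v_k(x_i))$. The orthogonal projection onto its column space is $Q=n^{-1}WG_F^{-1}W^*$. It is real because $F=-F$, and $Q_{ii}\le2|F|/n\le1/6$. Take $\Sigma$ from Lemma 2 and define the operators with constant coefficients

$$\partial_{i\nu}=\frac1{2\pi}\frac{\partial}{\partial x_i^{(\nu)}},\qquad\mathcal D=\sum_{\nu=1}^d\sum_{i,j=1}^n\Sigma_{ij}\,\partial_{i\nu}\partial_{j\nu}.$$

Both $\Sigma$ and the Hessian at a minimum are positive semidefinite. Therefore

$$\mathcal D\Phi+\alpha\,\mathcal DU\ge0. \tag{12}$$

Since $\Sigma_{ii}=1$, we have $\mathcal Ds(h)=-|h|^2s(h)$ for every $h$. In particular,

$$\mathcal DZ_{A,t}=\frac{d}{dt}Z_{A,t}. \tag{13}$$

For $h\in F$, the vector $(\partial_{i\nu}s(h))_{i=1}^n$ is a multiple of a column of $W$, so $\Sigma$ annihilates it. The product rule then gives $\mathcal D|s(h)|^2=-2|h|^2|s(h)|^2$, and hence

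$$\mathcal DU\le-2U. \tag{14}$$

**Step 4. The second derivatives of the potential.** Fix $A$, $t$ and a sign. Write $Y=\pm\gamma_AZ_{A,t}+\gamma_A^2V_{A,t}$ and $S_{i\nu}=\partial_{i\nu}Z_{A,t}$. Differentiating twice, we get

$$\mathcal D\,\mathrm{tr}\,e^Y=\pm\gamma_A\,\mathrm{tr}(e^Y\mathcal DZ_{A,t})+\gamma_A^2\sum_\nu\sum_{i,j}\Sigma_{ij}\,\mathcal B(S_{i\nu},S_{j\nu}), \tag{15}$$

where $\mathcal B(S,S')=\int_0^1\mathrm{tr}(e^{uY}Se^{(1-u)Y}S')\,du$ is a real symmetric bilinear form on the Hermitian matrices. In an eigenbasis of $Y$, with eigenvalues $\omega_p$, convexity of the exponential function gives

$$0\le\mathcal B(S,S)=\sum_{p,q}|S_{pq}|^2\int_0^1e^{u\omega_p+(1-u)\omega_q}du\le\mathrm{tr}(e^YS^2).$$

As $\Sigma\preceq2I$, the last term of (15) is at most $2\gamma_A^2\,\mathrm{tr}(e^Y\sum_{i,\nu}S_{i\nu}^2)$.

The entries of $S_{i\nu}$ are

$$\frac{\mathrm i}{n}\,(l^{(\nu)}-k^{(\nu)})\,e^{-t|k-l|^2}\,\overline{v_k(x_i)}\,v_l(x_i).$$

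Let $z\in\mathbb C^A$. Using first $|v_k(x_i)|=1$, and then (11) for each fixed $k$ and $\nu$, we find

$$\begin{aligned}\sum_{i,\nu}|S_{i\nu}z|^2&=\frac1{n^2}\sum_{k,\nu}\sum_i\Big|\sum_l(l^{(\nu)}-k^{(\nu)})e^{-t|k-l|^2}z_lv_l(x_i)\Big|^2\\&\le\frac3{2n}\sum_{k,l}|k-l|^2e^{-2t|k-l|^2}|z_l|^2.\end{aligned}$$

This says that $2\sum_{i,\nu}S_{i\nu}^2\preceq\frac d{dt}V_{A,t}$. Together with (13) and (15) it yields

$$\mathcal D\,\mathrm{tr}\,e^Y\le\mathrm{tr}\Big(e^Y\frac{dY}{dt}\Big)=\frac d{dt}\,\mathrm{tr}\,e^Y.$$

Summing over $A$ and the signs and integrating over $t$, we obtain

$$\mathcal D\Phi\le\varphi_{t_0}-\varphi_0. \tag{16}$$

**Step 5. Conclusion.** From (12), (14), (16) and property b),

$$\varphi_0(\xi)+2\alpha U(\xi)\le M^4.$$

By a), the design $\xi$ belongs to $\Omega$. By the choice of $\alpha$, it satisfies $U(\xi)\le U(\xi_0)/2$. This contradicts the minimality of $\xi_0$. Hence $U(\xi_0)=0$, and $\xi_0$ satisfies both (EX) and (IN). •

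## 5 Experimental designs attaining the best exponents

### 5.1 Closed type designs

Here a new design may be chosen for each $n$. We split the bias into a part removed by exactness and a part controlled by the information matrix. An and Wu [1] use a splitting of this kind for polynomial hyperinterpolation.

**Experimental design.** Let $T=\lfloor c_dn/\log^dn\rfloor$, where $c_d>0$ is small and depends only on $d$. For $n\ge n_0(d)$ the assumptions of Theorem 2 hold with

$$F=\Gamma_T,\qquad\mathcal A=\{\Gamma_1,\Gamma_2,\dots,\Gamma_T\},\qquad M=n.$$

We take a design satisfying (EX) and (IN). It depends neither on $\mu$ nor on $\sigma$.

**Theorem 3** *Let $n\ge n_0(d)$ and use the above design. For every $\mu>1/2$ and $\sigma\in[0,1]$ there is a $K$ such that*

$$R(\hat f_{\Gamma_K})\le C\,\rho(n/\log^dn,\ \sigma).$$

**Proof.** We first bound the information matrices of all hyperbolic crosses. By (IN), $\|G_{\Gamma_S}\|\le2$ for $1\le S\le T$. We claim that

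$$\|G_{\Gamma_S}\|\le C\,(S/T)\log^{d-1}(2S)\qquad\text{for }S>T. \tag{17}$$

With $u_k=(v_k(x_i))_{i=1}^n$ we have $\|G_A\|=\|n^{-1}\sum_{k\in A}u_ku_k^*\|$. Thus $\|G_A\|$ is monotone and subadditive in $A$. By the definition of $G_A$, it is also invariant under integer translations of $A$.

Put $p=\lceil\log_2S\rceil+d$ and $q=\lfloor\log_2T\rfloor$. The set $\Gamma_S$ is covered by the boxes $\prod_\nu[-2^{j_\nu},2^{j_\nu}]\cap\mathbb Z^d$ with integers $j_\nu\ge0$ and $\sum_\nu j_\nu=p$. There are at most $(p+1)^{d-1}$ of them. Lowering the exponents until their sum is $q$, we cover each box by $2^{p-q}$ translates of a box contained in $\Gamma_T$. This proves (17).

Now let $1\le K\le T$, $J=\Gamma_K$, $L=T/(2^dK)$ and $f\in H^\mu$. We split the vector $\Delta$ in (4) according to the size of $r(l)$.

If $r(l)\le L$, then $l-k\in\Gamma_T$ for all $k\in\Gamma_K$. These terms vanish by (EX).

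The coefficients $a_l$ with $L<r(l)\le K$ form a vector of norm at most $L^{-\mu}$. By (IN), their contribution to $\Delta$ has norm at most

$$\|G_{\Gamma_K}-I\|\,L^{-\mu}\le C(K/T)^{\mu+1/2}. \tag{18}$$

For $j\ge1$, the Cauchy–Schwarz inequality bounds the contribution of the terms with $2^{j-1}K<r(l)\le2^jK$ by

$$\|G_{\Gamma_K}\|^{1/2}\,\|G_{\Gamma_{2^jK}}\|^{1/2}\,(2^{j-1}K)^{-\mu}.$$

By (17) and $\mu>1/2$, the sum of these bounds over $j$ is at most

$$CK^{-\mu}+CT^{-\mu}\log^{(d-1)/2}n. \tag{19}$$

Inserting (18) and (19) into (4), we arrive at

$$R(\hat f_{\Gamma_K})\le C\left(\frac{\sigma^2K}T+K^{-2\mu}+\Big(\frac KT\Big)^{2\mu+1}+\frac{\log^{d-1}n}{T^{2\mu}}\right). \tag{20}$$

Choose

$$K=\min\left\{(T/\sigma^2)^{1/(2\mu+1)},\ T^{(2\mu+1)/(4\mu+1)}\right\},$$

where the first entry is omitted if $\sigma=0$. Then each term in (20) is at most $C\rho(T,\sigma)$. •

Theorems 1 and 3 determine the noise level below which the matrix inversion improves the exponent.

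**Corollary 1** *Let $\sigma^2=n^{-\tau}$ with fixed $\tau\ge0$. The infimum of $R(\hat f_J)$ over all designs and all $J$ is of the order $(\sigma^2/n)^{2\mu/(2\mu+1)}$, up to logarithmic factors, if and only if*

$$\tau\le\frac{4\mu^2}{4\mu+1}.$$

*For larger $\tau$, classical least squares on the design of Theorem 3 is better by a power of $n$ than every estimator (6) on every design.*

**Proof.** The first statement follows by comparing the two terms in (5).

The least squares coefficients on $\Gamma_K$, $K\le T$, are $G_{\Gamma_K}^{-1}(\hat a_k)$, and $\|G_{\Gamma_K}^{-1}\|\le2$. Their total variance is at most $2\sigma^2|\Gamma_K|/n$. Their bias is $G_{\Gamma_K}^{-1}$ applied to the part of $\Delta$ with $r(l)>K$, which is bounded by (19). Hence (20) holds for this estimator without its third term. The choice $K=\min\{(T/\sigma^2)^{1/(2\mu+1)},T\}$ gives the bound $(\sigma^2/n)^{2\mu/(2\mu+1)}+n^{-2\mu}$, up to logarithms. It remains to compare this with Theorem 1. •

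### 5.2 Open type sequences and algebraic generators

In an open type design, the first $n$ terms of one infinite sequence are used for every $n$. This restriction lowers the exponent, and the sequences proposed in [11] turn out to be best possible in this sense. Put

$$\rho^*(n,\sigma)=(\sigma^2/n)^{2\mu/(2\mu+1)}+n^{-2\mu/(\mu+1)}.$$

**Theorem 4**

**a)** *Let $(x_i)_{i\ge1}$ be any sequence. For each $n$ let $\tilde f_n$ be an estimator (6) on $x_1,\dots,x_n$ with $w_i=1/n$. Then for every integer $m\ge1$ there is an $n\in[m,2m]$ with $R(\tilde f_n)\ge c\,\rho^*(n,\sigma)$.*

**b)** *Let $\mu>1$ and $x_i=i\theta \bmod 1$, where $1,\theta^{(1)},\dots,\theta^{(d)}$ are real algebraic numbers, linearly independent over the rationals. Then for every $n$ and $\sigma\in[0,1]$ there is a $K$ such that $R(\hat f_{\Gamma_K})\le Cn^\varepsilon\rho^*(n,\sigma)$ for all $\varepsilon>0$. Here $C$ depends also on $\theta$ and $\varepsilon$.*

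**Proof.** a) We subtract two initial segments, as is done for extensible quadrature rules in [10]. Let $b^2$ be the largest worst case squared bias for $m\le n\le2m$. In view of Theorem 1, it suffices to show $b^2\ge cm^{-2\mu/(\mu+1)}$.

Assume $b\le1/2$ and put $K=(2b)^{-1/\mu}$. Denote by $s_n(h)$ the sum $s(h)$ for the first $n$ points. Inequality (8) with $l=0$ gives

$$\sum_{h\in\Gamma_K\setminus\{0\}}|s_n(h)|^2\le K^{-2\mu},\qquad m\le n\le2m.$$

Let $p=\min\{m,\lfloor(K+1)/2\rfloor\}$ and $A=\{0,\dots,2p-1\}\times\{0\}^{d-1}$, so that $A-A\subset\Gamma_K$. The average of $v_h$ over $x_{m+1},\dots,x_{m+p}$ equals

$$\frac{(m+p)s_{m+p}(h)-m\,s_m(h)}p .$$

Lemma 1 for these $p$ points and the triangle inequality yield $2^{-1/2}\le3mK^{-\mu}/p$. Since $p\ge\min\{m,K/3\}$, we obtain $K\le Cm^{1/(\mu+1)}$, as required.

b) Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. Schmidt's theorem [13], applied to all subvectors of $\theta$, states that for each $\delta>0$ there is a $c(\theta,\delta)>0$ with

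$$\langle h\cdot\theta\rangle\ge c(\theta,\delta)\,r(h)^{-1-\delta},\qquad h\in\mathbb Z^d\setminus\{0\}.$$

In the rest of the proof the constants may depend on $\theta$ and $\delta$. The numbers $h\cdot\theta$, $h\in\Gamma_S$, include $0$ and are $cS^{-1-\delta}$ apart modulo one. Summing the geometric series gives $|s(h)|\le1/(2n\langle h\cdot\theta\rangle)$. Therefore

$$\sum_{h\in\Gamma_S\setminus\{0\}}|s(h)|\le\frac{CS^{1+\delta}}n\sum_{j=1}^{|\Gamma_S|}\frac1j\le\frac{CS^{1+2\delta}}n .$$

By Young's convolution inequality, the terms of $\Delta$ with $2^{j-1}<r(l)\le2^j$ contribute a vector of norm at most $C(2^jK)^{1+2\delta}2^{-j\mu}/n$. Take $\delta$ so small that $1+2\delta<\mu$ and $4\delta\le\varepsilon$, and sum over $j\ge0$. From (4) we get

$$R(\hat f_{\Gamma_K})\le CK^{\varepsilon}\left(\frac{\sigma^2K}n+K^{-2\mu}+\frac{K^2}{n^2}\right).$$

The choice $K=\min\{(n/\sigma^2)^{1/(2\mu+1)},n^{1/(\mu+1)}\}$ completes the proof. •

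## 6 Comparing the types of experimental designs

Table 1 lists the best exponents for exact observations. As $\mu$ grows, the exponent of open type sequences stays below $2$, while that of closed type designs behaves like $\mu+1/4$.

| Design | Estimator | Best exponent | $\mu=2$ | Source |
|---|---|---|---|---|
| open type sequence | quasi least squares | $2\mu/(\mu+1)$ | $4/3$ | Theorem 4 |
| rank–1 lattice | arbitrary | $\mu$ | $2$ | [3], [7] |
| arbitrary | quasi least squares | $2\mu(2\mu+1)/(4\mu+1)$ | $20/9$ | Theorems 1 and 3 |
| arbitrary | arbitrary | $2\mu$ | $4$ | [5] |

Table 1: Supremum of the numbers $\kappa$ for which $R=O(n^{-\kappa})$ can be achieved, for $\sigma=0$, $d\ge2$ and $\mu>1$

**Remark 2** *The bounds in Theorems 1 and 3 differ by a power of $\log n$, and we do not determine the exact logarithmic factor. Theorem 2 is an existence statement. Its proof uses global minima and does not provide an efficient algorithm for computing the points.*
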